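\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\KR}{\mathrm{KR}}
\newcommand{\dkl}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\title[Pointwise limits of soft-constrained optimal transport]{Pointwise limits of soft-constrained optimal transport: admissible diagonals and a lower bound for Knothe-Rosenblatt maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

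\begin{document}

\begin{abstract}
The Knothe-Rosenblatt (KR) map and its triangular velocity field can be approximated by optimal transport with a weighted quadratic cost, with parameter $\eps\to0$, and a Kullback-Leibler penalty on the target, with weight $\lambda\to\infty$. We study when this approximation converges almost everywhere. For compactly supported densities that are bounded and almost everywhere continuous, it does so along every sequence $(\eps_n,\lambda_n)$ and in every dimension. For such densities, this answers a question of Baptista, Hoffmann, Nguyen and Zhang. Our main results show what is lost without continuity. For densities bounded above and below on the square, a sequence gives convergence for all data if and only if the points $(1/\lambda_n,\sqrt{\eps_n})$ satisfy the Nagel-Stein condition from the boundary theory of harmonic functions. For $\eps_n=1/n$ and $\lambda_n=n^p$, this means $p\ge1/2$. In dimension three and higher we prove a lower bound that is not specific to optimal transport. No approximation that depends narrowly continuously on the target, and no estimator from independent samples, converges to the KR map at almost every point for all nearly uniform target densities, even in probability.
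\end{abstract}
\maketitle

\section{Introduction}

A transport map turns samples from a source measure $\mu$ on $\R^d$ into samples from a target measure $\nu$. A standard choice for conditional sampling is the Knothe-Rosenblatt (KR) map $T_\KR$, whose $i$-th component depends only on $x_1,\dots,x_i$ and increases in $x_i$. For absolutely continuous measures, \cite{CGS} obtained $T_\KR$ as the $L^2(\mu)$ limit, when $\eps\to0$, of the optimal maps for the cost
\[
c_\eps(x,y)=\|x-y\|_\eps^2,\qquad \|x\|_\eps^2=\langle x,x\rangle_\eps,\qquad \langle x,y\rangle_\eps=\sum_{i=1}^d\eps^{i-1}x_iy_i .
\]
In \cite{BHNZ} the constraint on the target is replaced by a Kullback-Leibler penalty. This gives the static problem
\begin{equation}\label{eq:static}
\min_\gamma\Big\{\lambda\dkl((\pi_Y)_\sharp\gamma\,\|\,\nu)+\int c_\eps\,d\gamma\ :\ (\pi_X)_\sharp\gamma=\mu\Big\}
\end{equation}
and its dynamic form
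\begin{equation}\label{eq:dynamic}
\min_{\rho,v}\Big\{\lambda\dkl(\rho_1\|\nu)+\int_0^1\!\!\int\|v\|_\eps^2\,d\rho_t\,dt\ :\ \partial_t\rho+\operatorname{div}(\rho v)=0,\ \rho_0=\mu\Big\}.
\end{equation}
The case $\lambda=\infty$ is the hard constraint. That paper shows that the limits $\eps\to0$ and $\lambda\to\infty$ commute for the plans solving \eqref{eq:static}, in the narrow topology. It deduces that there are convergent diagonal sequences, which matters because algorithms move both parameters at once. Its result on velocity fields is pointwise. For $\lambda=\infty$ and regular densities on smooth domains, \cite[Theorem 4.2]{BHNZ} states almost everywhere convergence to a triangular field $v_\KR$, and the proof gives this along a subsequence. Whether the limits commute for \eqref{eq:dynamic} is left open.

We ask how far these pointwise statements can be extended. Call a sequence $(\eps_n,\lambda_n)\to(0,\infty)$ a \emph{schedule}. Our answers hold for maps and for velocity fields, and are summarized in Table~\ref{tab}.

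\begin{table}[ht]
\begin{tabular}{lcll}
\toprule
Densities on $[0,1]^d$ & $d$ & A.e.\ convergence for all data & Result\\
\midrule
bounded, continuous a.e. & any & along every schedule & Theorem~\ref{thm:riemann}\\
bounded above and below & $2$ & exactly along Nagel-Stein schedules & Theorem~\ref{thm:plane}\\
bounded above and below & $\ge3$ & for no stable procedure & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\medskip
\caption{Stable procedures include \eqref{eq:dynamic} along any schedule, and every estimator from independent samples.}\label{tab}
\end{table}

In the plane, two lengths compete. The penalty displaces the first coordinate by an amount of order $1/\lambda$, while the second component of the map reads the target density in a strip of width $\sqrt\eps$. The pair $(1/\lambda,\sqrt\eps)$ therefore behaves like a point of the upper half-plane approaching the boundary. Schedules with $\lambda\sqrt\eps$ bounded below correspond to the nontangential approach in Fatou's theorem. Others can produce divergence almost everywhere, as in Littlewood's example \cite{Lit}. We prove that the exact criterion is the one found by Nagel and Stein \cite{NS} for Poisson integrals.

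In dimension three the obstruction lies in the KR map itself. Its third component evaluates a conditional law of the target at a point determined by the second component, and the second component can only be learned arbitrarily slowly. We show that no method gets around this, even when the only unknown is one continuous function of one variable. Within our family of examples, pointwise approximation is possible exactly when the densities have versions that are continuous almost everywhere. In this sense the continuity hypothesis in the first row of the table is sharp.

The closest earlier pointwise result besides \cite{BHNZ} is due to Bonnotte \cite{Bon}, who treats the hard constraint for smooth positive densities on the torus. For Gaussian measures, \cite{BPBMN} gives a rate in $\eps$ for block-triangular limits. On the statistical side, \cite{ISPH} proves consistency under smoothness assumptions and shows that rates can be arbitrarily slow without them; see \cite{BBH} for a recent survey. Our lower bound rules out pointwise consistency itself, in a model where consistency in $L^2$ is easy. By contrast, Brenier maps can be estimated consistently at their points of continuity \cite{Seg}.

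Several of our tools are borrowed. The maximal inequality in Section~\ref{sec:suff} follows \cite{NS,Sue}. The random sets in Section~\ref{sec:nec} are in the spirit of \cite{Ste} and of the divergence results for moving averages in \cite{BJR}. Waiting until a procedure has committed itself, and then changing the distribution imperceptibly, is a familiar device in the statistics of ergodic processes \cite{Rya,AN}. The appendices use Aleksandrov's comparison argument, as in \cite{McC}, and Caffarelli's comparison with the constant-density equation \cite{Caf90}. Theorem~\ref{thm:liouville} is a relative, on a slab, of the Liouville theorem in \cite{CL}.

\subsection{Organization}
Section~\ref{sec:background} fixes the setting. Section~\ref{sec:diag} states the results on schedules and proves the planar criterion. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:disc} lists what remains open. Appendix~\ref{app:riemann} contains the proof of Theorem~\ref{thm:riemann}, and Appendix~\ref{app:support} contains the supporting results.

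\section{Background, Notation and Assumptions}\label{sec:background}

\subsection{Formulations of Soft-constrained Transport}
Throughout, $\mu=f\,dx$ and $\nu=g\,dy$ are probability measures on $\Omega=[0,1]^d$, and densities are extended by zero. Other compact supports reduce to this case by a common translation and dilation, which only multiplies $\lambda$ by a constant. We take $\eps\in(0,1]$ and $\tau=1/\lambda\in[0,1]$. Let $K_\eps$ be the Kantorovich cost for $c_\eps$, and set
\[
J(\nu')=\dkl(\nu'\|\nu)+\tau K_\eps(\mu,\nu').
\]
The following optimality conditions are standard in unbalanced transport \cite{LMS}. Appendix~\ref{app:support} gives a short proof.

\begin{lemma}[Optimality conditions]\label{lem:opt}
Problem \eqref{eq:static} has a unique minimizer $\gamma$. There is a function $\psi$ on $\Omega$, bounded by $2d$ and $2$-Lipschitz in each variable, with the following properties.
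\begin{enumerate}
\item The second marginal of $\gamma$ is $\nu_{\eps,\lambda}=e^{-\tau\psi}\nu$.
\item The function $u^*=(\|\cdot\|_\eps^2-\psi)/2$ is convex. With
\[
u(x)=\max_{y\in\Omega}\{\langle x,y\rangle_\eps-u^*(y)\},\qquad D(x,y)=u(x)+u^*(y)-\langle x,y\rangle_\eps\ge0,
\]
the plan $\gamma$ is supported in $\Gamma=\{(x,y)\in\R^d\times\Omega:D(x,y)=0\}$.
\end{enumerate}
Conversely, a plan with first marginal $\mu$ that satisfies (1) and (2) for some continuous $\psi$ is the minimizer. Moreover, every probability measure $\nu'$ on $\Omega$ satisfies
\begin{equation}\label{eq:strong}
J(\nu')\ge J(\nu_{\eps,\lambda})+\dkl(\nu'\|\nu_{\eps,\lambda}).
\end{equation}
\end{lemma}

Along a schedule we write $\gamma_n,\nu_n,u_n,D_n,\Gamma_n$ for these objects, and
\[
\tau_n=1/\lambda_n,\qquad h_n=\sqrt{\eps_n}.
\]
Note that $d\nu_n/d\nu\to1$ uniformly. The set $\Gamma_n$ is the graph of the subdifferential of $u_n$ with respect to $\langle\cdot,\cdot\rangle_{\eps_n}$. Hence, for $t\in[0,1)$ and $z\in\R^d$, there is a pair $(x,y)\in\Gamma_n$ with $(1-t)x+ty=z$. We call it a \emph{pair over} $(t,z)$. It is unique for every $z$ if $t>0$, and for almost every $z$ if $t=0$. We set
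\[
Y_n(t,z)=y,\qquad v_n(t,z)=y-x=\frac{Y_n(t,z)-z}{1-t}.
\]
By the Benamou-Brenier formula \cite{BB}, the field $v_n$ and the measures $\rho^n_t=((1-t)x+ty)_\sharp\gamma_n$ solve \eqref{eq:dynamic}. The optimal map is $Y_n(0,\cdot)$, so \emph{statements about maps are the case $t=0$ of statements about velocity fields}. Where $\psi$ or the pair is not unique, our results hold for any choice.

\subsection{Triangular Maps and Assumptions}
The component $x_{k+1}\mapsto T_{\KR,k+1}(x_{1:k+1})$ is the monotone map from the $\mu$-law of $x_{k+1}$ given $x_{1:k}$ to the $\nu$-law of $y_{k+1}$ given $y_{1:k}=T_{\KR,1:k}(x_{1:k})$. For $t<1$ the map $X_t=(1-t)\,\mathrm{id}+tT_\KR$ is injective, and we set
\[
\rho_t=(X_t)_\sharp\mu,\qquad v_\KR(t,X_t(x))=T_\KR(x)-x .
\]
We use two different hypotheses.

\begin{assumption}\label{ass:riemann}
The densities $f$ and $g$ are bounded, and continuous at almost every point.
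\end{assumption}

\begin{assumption}\label{ass:bounded}
The densities $f$ and $g$ lie between two positive constants on $\Omega$.
\end{assumption}

Assumption~\ref{ass:riemann} allows vanishing densities and disconnected supports, and it follows from the hypotheses of \cite[Theorem 4.2]{BHNZ}. Under Assumption~\ref{ass:bounded}, $\rho_t$ is equivalent to Lebesgue measure on $\Omega$.

\begin{rem}
Under Assumption~\ref{ass:bounded} we also have $\supp\rho_t^n=\Omega$, so our counterexamples do not rely on values of $v_n$ outside the support. To see this, extend $u_n-\frac12\|\cdot\|^2_{\eps_n}$ from $\Omega$ to $\R^d$ by even reflections. The resulting potential is convex and transports the reflected densities, so it is $C^1$ by Caffarelli's theory \cite[Chapter 4]{Fig}. By symmetry, the optimal map sends each face of $\Omega$ into itself. The same then holds for its convex combinations with the identity, which are therefore onto $\Omega$.
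\end{rem}

\subsection{Notation}
We write $\rightharpoonup$ for narrow convergence, $|S|$ for the Lebesgue measure of $S$, $\mu^1$ for the first marginal of $\mu$, and $F_\alpha$ for the distribution function of $\alpha$. When $k$ is fixed we split $x=(x',\hat x)\in\R^k\times\R^{d-k}$ and put $\hat\Omega=[0,1]^{d-k}$. On each factor, the weights in $\langle\cdot,\cdot\rangle_\eps$ start from $1$. Our examples are built from the densities
\[
p_a(y)=1+a(2y-1),\qquad y\in[0,1],\quad |a|\le\tfrac14,
\]
with distribution functions $P_a(y)=y-ay(1-y)$ and quantile functions $Q_a=P_a^{-1}$. They satisfy
\begin{equation}\label{eq:P}
(1-t)P_a(y)+ty=P_{(1-t)a}(y),\qquad \partial_aQ_a(z)>0\quad\text{for }0<z<1 .
\end{equation}

\section{Diagonal Limits under Soft-constraints}\label{sec:diag}

\subsection{Statement of Main Results}

\begin{theorem}[Convergence along every schedule]\label{thm:riemann}
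Let $d\ge1$ and $t\in[0,1)$, and suppose Assumption~\ref{ass:riemann} holds. For $\rho_t$-almost every $z$, we have $v_n(t,z)\to v_\KR(t,z)$ along every schedule.
\end{theorem}

The exceptional set does not depend on the schedule, so the joint limit $(\eps,\lambda)\to(0,\infty)$ exists almost everywhere. In particular the order of the two limits is immaterial: in either order, all cluster values of the inner limit tend to $v_\KR(t,z)$. Without continuity, the schedule matters.

\begin{definition}[Nagel-Stein schedule]
A schedule is \emph{Nagel-Stein} if there is $N<\infty$ such that, for every $h>0$, the set $\{1/\lambda_n:\sqrt{\eps_n}\le h\}$ can be covered by $N$ intervals of length $h$.
\end{definition}

\begin{theorem}[The admissible schedules in the plane]\label{thm:plane}
Let $d=2$ and fix a schedule.
\begin{enumerate}
\item If it is Nagel-Stein, then $v_n(t,\cdot)\to v_\KR(t,\cdot)$ almost everywhere on $\Omega$, for all $\mu,\nu$ satisfying Assumption~\ref{ass:bounded} and all $t\in[0,1)$.
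\item If it is not, let $\delta\in(0,\frac14]$ and $t_0\in[0,1)$, and let $\mu$ be uniform. There is a target density with $|g-1|\le3\delta$ on $\Omega$ such that, for $t=t_0$ and for almost every $t\in[0,1)$, the sequence $v_n(t,z)$ diverges at almost every $z\in\Omega$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:half}
Suppose that $\eps_n$ is nonincreasing, $\lambda_n<\infty$, and $\lambda_{n+1}/\lambda_n$ is bounded. Then the convergence in Theorem~\ref{thm:plane}(1) holds if and only if $\inf_n\lambda_n\sqrt{\eps_n}>0$.
\end{corollary}

\begin{proof}
If $\tau_n\le Ch_n$ for all $n$, the set to be covered lies in $[0,Ch]$. Conversely, choose $b\ge2$ with $\tau_{j+1}\ge\tau_j/b$ for all $j$. The numbers $\tau_j$ with $j\ge n$ meet each interval $(b^{-i-1}\tau_n,b^{-i}\tau_n]$, $i\ge0$. So the number of intervals of length $h_n$ needed to cover them is unbounded if $\tau_n/h_n$ is.
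\end{proof}

For general schedules the criterion is not a condition on $\lambda_n\sqrt{\eps_n}$ alone. If $h_n$ decreases and $\tau_{n+1}\le h_n$, the schedule is Nagel-Stein with $N=2$, however large $\tau_n/h_n$ is.

\subsection{A local principle}\label{sec:local}
Both theorems rest on the same fact. If the measures look like products at the scale where the $(k+1)$-st term of the cost becomes visible, then the $(k+1)$-st coordinates are matched monotonically.

Fix a schedule and $0\le k<d$. A \emph{rescaling} is a sequence of invertible affine substitutions
\[
x'=x^\circ_n+L_ns,\qquad y'=y^\circ_n+M_n\sigma,\qquad\text{with}\quad\langle L_ns,M_n\sigma\rangle_{\eps_n}=\eps_n^k\,s\cdot\sigma .
\]
We denote by $s^n,\sigma^n$ the rescaled coordinates of points $x^n,y^n$.

\begin{proposition}[Local principle]\label{prop:local}
Let $\alpha,\beta$ be atomless probability measures on $[0,1]$. Suppose that a rescaling has the following properties.
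\begin{itemize}
\item[(i)] For some $c_n>0$, the images of $c_n\mu$ under $x\mapsto(s,x_{k+1})$ and of $c_n\nu$ under $y\mapsto(\sigma,y_{k+1})$ converge vaguely to $ds\otimes\alpha$ and $d\sigma\otimes\beta$.
\item[(ii)] There is $C$ such that, for every $R$ and all large $n$, each $(x,y)\in\Gamma_n$ with $\hat x\in\hat\Omega$ and $\min(|s|,|\sigma|)\le R$ satisfies $|s-\sigma|\le C$.
\end{itemize}
Then $F_\alpha(x^n_{k+1})-F_\beta(y^n_{k+1})\to0$ for every sequence $(x^n,y^n)\in\R^d\times\Omega$ such that $s^n$ and $\hat x^n$ are bounded and $D_n(x^n,y^n)=o(\eps_n^k)$.
\end{proposition}

The proof, given in Appendix~\ref{app:support}, passes to a limiting plan between two infinite slabs and classifies such plans. For Theorem~\ref{thm:riemann}, the rescalings are built by induction on $k$ from sublevel sets of $D_n$; see Appendix~\ref{app:riemann}. In the plane they are explicit, as we show next.

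\subsection{The first coordinate in the plane}
Until the end of Section~\ref{sec:diag}, let $d=2$ and let Assumption~\ref{ass:bounded} hold. Let $\nu^1_\tau$ be the terminal measure of the \emph{one-dimensional} problem \eqref{eq:static} between $\mu^1$ and $\nu^1$ with $\lambda=1/\tau$. Write $F$ and $G_\tau$ for the distribution functions of $\mu^1$ and $\nu^1_\tau$. By Lemma~\ref{lem:opt} they are bi-Lipschitz on $[0,1]$, uniformly in $\tau$. For $t\in[0,1)$ and $z_1\in[0,1]$, define $\sx_\tau=\sx_\tau(z_1)$ and $\sy_\tau=\sy_\tau(z_1)$ in $[0,1]$ by
\begin{equation}\label{eq:xy}
F(\sx_\tau)=G_\tau(\sy_\tau),\qquad(1-t)\sx_\tau+t\sy_\tau=z_1 .
\end{equation}
Constants may depend on $t$ and on the bounds for the densities.

\begin{lemma}\label{lem:first}
We have $\|G_\tau-G_{\tau'}\|_\infty\le C|\tau-\tau'|$. The functions $\sx_\tau,\sy_\tau$ are uniformly Lipschitz in $\tau$ and uniformly bi-Lipschitz in $z_1$. For $(x,y)\in\Gamma_n$ with $x_2$ in a fixed bounded set,
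\begin{equation}\label{eq:cdf}
F(x_1)=G_{\tau_n}(y_1)+O(h_n).
\end{equation}
Finally, a pair $(x^n,y^n)$ over $(t,z)$ with $z\in\Omega$ satisfies $x_1^n=\sx_{\tau_n}+O(h_n)$ and $y_1^n=\sy_{\tau_n}+O(h_n)$.
\end{lemma}

\begin{proof}
Let $K^1(\nu')$ be the quadratic transport cost from $\mu^1$ to $\nu'$, and let $J^1_\tau$ be the one-dimensional version of $J$. By Kantorovich duality, $K^1$ is Lipschitz in total variation. Add \eqref{eq:strong} for $\tau$ and for $\tau'$, and use Pinsker's inequality:
\[
\|\nu^1_\tau-\nu^1_{\tau'}\|_{L^1}^2\le(\tau-\tau')\big(K^1(\nu^1_{\tau'})-K^1(\nu^1_\tau)\big)\le C|\tau-\tau'|\,\|\nu^1_\tau-\nu^1_{\tau'}\|_{L^1}.
\]
This proves the first claim, and the second follows from \eqref{eq:xy}.

Let $\nu'$ have first marginal $\nu^1_{\tau_n}$ and the same conditional laws as $\nu$. Then
\[
J^1_{\tau_n}((\nu_n)^1)\le J(\nu_n)\le J(\nu')\le J^1_{\tau_n}(\nu^1_{\tau_n})+\eps_n .
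\]
By \eqref{eq:strong} and Pinsker's inequality, the distribution function of $(\nu_n)^1$ is within $h_n$ of $G_{\tau_n}$. Monotonicity of $\Gamma_n$ gives $(x_1-\tilde x_1)(y_1-\tilde y_1)\ge-C^2h_n^2$ for all $(\tilde x,\tilde y)\in\supp\gamma_n$. Thus $\tilde x_1<x_1-Ch_n$ implies $\tilde y_1\le y_1+Ch_n$, and the same holds with the roles of $x$ and $y$ exchanged. Taking the $\gamma_n$-measure of these events gives \eqref{eq:cdf}.

For a pair over $(t,z)$ we have $(1-t)(x_1^n-\sx_{\tau_n})=-t(y_1^n-\sy_{\tau_n})$. So $F(x_1^n)-F(\sx_{\tau_n})$ and $G_{\tau_n}(y_1^n)-G_{\tau_n}(\sy_{\tau_n})$ have nonpositive product. They differ by $O(h_n)$, so both are $O(h_n)$. This gives the estimate for $y_1^n$, and then the one for $x_1^n$.
\end{proof}

\begin{lemma}\label{lem:second}
Fix $t\in[0,1)$ and $z\in(0,1)^2$. Let $\bar f,\bar g\in L^1(0,1)$ be positive, and let $\alpha,\beta$ be the probability measures proportional to them. Suppose that, for every integer $R\ge1$,
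\begin{equation}\label{eq:window}
\frac1{h_n}\int_{-Rh_n}^{Rh_n}\Big(\|f(\sx_{\tau_n}+r,\cdot)-\bar f\|_{L^1}+\|g(\sy_{\tau_n}+r,\cdot)-\bar g\|_{L^1}\Big)\,dr\to0 .
\end{equation}
Then $Y_n(t,z)\to(\sy_0,y_2)$, where $y_2$ is the unique solution in $[0,1]$ of $F_\beta(y_2)=F_\alpha\big(\frac{z_2-ty_2}{1-t}\big)$.
\end{lemma}

\begin{proof}
Let $m_f,m_g$ be the integrals of $\bar f,\bar g$. Take $k=1$ and
\[
x_1=\sx_{\tau_n}+h_n\sqrt{m_g/m_f}\;s,\qquad y_1=\sy_{\tau_n}+h_n\sqrt{m_f/m_g}\;\sigma,\qquad c_n^{-1}=h_n\sqrt{m_fm_g}.
\]
Property (i) of Proposition~\ref{prop:local} follows from \eqref{eq:window}. The nondecreasing functions
\[
s\mapsto c_n\big(F(x_1)-F(\sx_{\tau_n})\big),\qquad\sigma\mapsto c_n\big(G_{\tau_n}(y_1)-G_{\tau_n}(\sy_{\tau_n})\big)
\]
converge locally uniformly to the identity. By \eqref{eq:cdf}, their values differ by $O(1)$ at points of $\Gamma_n$ with $x_2\in[0,1]$. This gives (ii). The pairs over $(t,z)$ have bounded $s^n$ by Lemma~\ref{lem:first}, so $F_\alpha(x_2^n)-F_\beta(y_2^n)\to0$. Hence every cluster value of $y_2^n$ solves the stated equation. The solution is unique because $F_\beta$ is strictly increasing on $[0,1]$.
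\end{proof}

\subsection{Convergence along Nagel-Stein schedules}\label{sec:suff}

\begin{proof}[Proof of Theorem~\ref{thm:plane}(1)]
Fix $t$ and $R\ge1$. For $0\le\chi\in L^1(\R)$, let $\mathcal M\chi(z_1)$ be the supremum over $n$ of the mean of $\chi$ on the interval with center $\sy_{\tau_n}(z_1)$ and radius $Rh_n$. We claim that
\begin{equation}\label{eq:weak}
|\{\mathcal M\chi>\ell\}|\le CN\|\chi\|_{L^1}/\ell\qquad\text{for all }\ell>0 .
\end{equation}
Consider all intervals $I$ of this form on which the mean exceeds $\ell$. Vitali's lemma selects disjoint ones $I_j$ such that each $I$ satisfies $I\subset5I_j$ and $|I|\le2|I_j|$ for some $j$. If $\mathcal M\chi(z_1)>\ell$, there are therefore $n$ and $j$ with $\sy_{\tau_n}(z_1)\in5I_j$ and $h_n\le|I_j|$.

By the Nagel-Stein condition, $\tau_n$ is within $|I_j|$ of one of $N$ numbers $\tau\in[0,1]$ that depend only on $j$. For that number, Lemma~\ref{lem:first} gives $\sy_\tau(z_1)\in CI_j$. Since $\sy_\tau$ is bi-Lipschitz, the points $z_1$ associated with $j$ have measure at most $CN|I_j|$. Summing over $j$ proves \eqref{eq:weak}.

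Let $\tilde g\in C_c(\R^2)$, and put $\chi(y_1)=\|g(y_1,\cdot)-\tilde g(y_1,\cdot)\|_{L^1}$ and $\bar g=g(\sy_0(z_1),\cdot)$. The upper limit of the second term in \eqref{eq:window} is at most $2R\big(\mathcal M\chi(z_1)+\chi(\sy_0(z_1))\big)$. As $\|\chi\|_{L^1}$ can be made arbitrarily small, \eqref{eq:weak} shows that this upper limit vanishes for almost every $z_1$. The same argument applies to the first term, with $\bar f=f(\sx_0(z_1),\cdot)$. For these $\bar f$ and $\bar g$, the limit in Lemma~\ref{lem:second} is $T_\KR(X_t^{-1}(z))$.
\end{proof}

\subsection{Divergence along all other schedules}\label{sec:nec}

\begin{proof}[Proof of Theorem~\ref{thm:plane}(2)]
We take $f=1$ and
\[
g(y)=p_\delta(y_1)\,p_{\theta(y_1)}(y_2),
\]
where $\theta\colon[0,1]\to\{0,\delta\}$ will be chosen at random. The first marginals do not depend on $\theta$, so neither does $\sy_\tau$.

\smallskip\noindent\textbf{The penalty moves the first coordinate.}
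We claim that for $t<1$ and $z_1\in(0,1)$ there is $c>0$ such that
\begin{equation}\label{eq:sep}
|\sy_\tau-\sy_{\tau'}|\ge c|\tau-\tau'|\qquad\text{for all small }\tau,\tau' .
\end{equation}
The potential of the one-dimensional problem satisfies $\psi_\tau'(y)=2(y-G_\tau(y))$. By Lemma~\ref{lem:first}, the oscillation of $\psi_\tau-\psi_{\tau'}$ is $O(|\tau-\tau'|)$. Up to an additive constant, the logarithm of $d\nu^1_\tau/d\nu^1_{\tau'}$ is therefore
\[
-(\tau-\tau')\psi_\tau-\tau'(\psi_\tau-\psi_{\tau'})=-(\tau-\tau')\big(\psi_0+O(\tau+\tau')\big).
\]
Normalize $\psi_0$ by $\int\psi_0\,d\nu^1=0$. Exponentiating and integrating, we find
\[
G_\tau(y)-G_{\tau'}(y)=(\tau-\tau')\big(\Psi(y)+O(\tau+\tau')\big),\qquad\Psi(y)=-\int_0^y\psi_0\,d\nu^1 .
\]
Since $\psi_0'(y)=2\delta y(1-y)$, the function $\psi_0$ is strictly increasing, and so $\Psi>0$ on $(0,1)$. By \eqref{eq:xy} we have $(1-t)G_\tau(\sy_\tau)+t\sy_\tau=z_1$ for every $\tau$. Hence
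\[
(1-t)\,|G_\tau(\sy_{\tau'})-G_{\tau'}(\sy_{\tau'})|\le C|\sy_\tau-\sy_{\tau'}|,
\]
and \eqref{eq:sep} follows because $\sy_0\in(0,1)$.

\smallskip\noindent\textbf{The random target.}
For each $m\ge1$ there are $r_m>0$ and a set $\mathcal J_m$ of $16^m$ indices $n>m$ such that
\[
h_n\le r_m,\qquad|\tau_n-\tau_{n'}|\ge m^2r_m\qquad\text{for distinct }n,n'\in\mathcal J_m .
\]
Otherwise, a maximal separated subset would show that for every $r$ the set $\{\tau_n:h_n\le r\}$ is covered by $m+2m^216^m$ intervals of length $r$. The schedule would then be Nagel-Stein.

Partition $\R$ into cells of length $mr_m$. Let $E_m$ be the union of a random family of these cells, each kept with probability $2^{-m}$, independently over all cells and all $m$. Set $\theta(y_1)=\delta$ if there is a largest $m$ with $y_1\in E_m$ and this $m$ is even. Set $\theta(y_1)=0$ otherwise.

\smallskip\noindent\textbf{Divergence.}
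Fix $t<1$ and $z_1\in(0,1)$. For $n\in\mathcal J_m$, consider the cell containing $\sy_{\tau_n}$ together with its two neighbors. By \eqref{eq:sep}, these $16^m$ triples are disjoint when $m$ is large. The probability that none of them lies in $E_m$ is $(1-8^{-m})^{16^m}\le e^{-2^m}$. So almost surely, for all large $m$, there is a first index $n(m)\in\mathcal J_m$ whose triple lies in $E_m$.

Fix an integer $R$, and let $I_m$ be the interval with center $\sy_{\tau_{n(m)}}$ and radius $Rh_{n(m)}$. For $m\ge R$ it is contained in $E_m$. It is determined by $E_m$, so the expected fraction of $I_m$ covered by $\bigcup_{j>m}E_j$ is at most $2^{-m}$. These bounds are summable, so the fraction tends to zero almost surely, for every $R$.

On this almost sure event, \eqref{eq:window} holds along the indices $n(m)$ with $m$ even, for $\bar f=1$ and $\bar g=p_\delta(\sy_0)p_\delta$. It also holds along those with $m$ odd, for $\bar f=1$ and $\bar g=p_\delta(\sy_0)p_0$. By Lemma~\ref{lem:second} and \eqref{eq:P}, the second component of $Y_n(t,z)$ has the two distinct cluster values $Q_{(1-t)\delta}(z_2)$ and $z_2$, for every $z_2\in(0,1)$.

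The event just described is jointly measurable in $(t,z_1)$ and the choice of cells. Fubini's theorem, applied to the measure $(\delta_{t_0}+dt)\otimes dz_1$, provides a choice of cells with the required property.
\end{proof}

\section{A Lower Bound for Knothe-Rosenblatt Maps and Velocity Fields}\label{sec:lower}

We now let $d\ge3$ and allow methods other than optimal transport. Fix $t\in[0,1)$, $\delta\in(0,\frac14]$ and a Borel set $E\subset[0,1]$. The source is uniform on $\Omega$. The targets $\nu_a$ are indexed by $\mathcal A=\{a\in C([0,1]):\|a\|_\infty<\delta\}$ and have densities
\begin{equation}\label{eq:family}
g_a(y)=p_{a(y_1)}(y_2)\;p_{\delta\mathbf 1_E(y_2)}(y_3),\qquad|g_a-1|\le3\delta .
\end{equation}
By \eqref{eq:P}, the third component of $v_\KR(t,z)$ for the target $\nu_a$ is
\begin{equation}\label{eq:va}
v^a(z)=\omega(z)\,\mathbf 1_E(q_a(z)),\qquad q_a(z)=Q_{(1-t)a(z_1)}(z_2),\qquad\omega(z)=\frac{Q_{(1-t)\delta}(z_3)-z_3}{1-t},
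\end{equation}
and $\omega>0$ in the interior of $\Omega$. Let $\partial_eE$ be the set of points of $(0,1)$ all of whose neighborhoods meet both $E$ and its complement in positive measure. There are Borel sets with $\partial_eE=(0,1)$.

\begin{definition}[Stable procedure]
A \emph{procedure} assigns to each $n\ge1$ and $a\in\mathcal A$ a possibly random, jointly measurable function $V_n^a\colon\Omega\to\R$. For measurable $c\colon\Omega\to\R$, put
\[
e_n(a,c)(z)=\mathbb E\min\{1,|V_n^a(z)-c(z)|\}.
\]
We call the procedure
\begin{itemize}
\item \emph{stable} if $\nu_{a_j}\rightharpoonup\nu_a$ implies $e_n(a_j,c)\to e_n(a,c)$ in $L^1(\Omega)$, for each fixed $n$ and $c$;
\item \emph{consistent in measure} if $e_n(a,v^a)\to0$ in $L^1(\Omega)$ for every $a\in\mathcal A$;
\item \emph{pointwise consistent} if $e_n(a,v^a)\to0$ almost everywhere for every $a\in\mathcal A$.
\end{itemize}
\end{definition}

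Stability requires no uniformity in $n$, and the procedure may use full knowledge of $E$, $\delta$ and $t$.

\begin{lemma}\label{lem:stable}
The following procedures are stable:
\begin{enumerate}
\item any deterministic procedure such that $\nu_{a_j}\rightharpoonup\nu_a$ implies $V_n^{a_j}\to V_n^a$ in measure for each $n$;
\item the third component of the optimal velocity $v_n(t,\cdot)$, along any schedule;
\item any estimator, meaning any jointly measurable function of $z$, of $n$ independent samples from $\nu_a$, and of independent auxiliary randomness.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is immediate. For (2), fix $n$ and let $\nu_{a_j}\rightharpoonup\nu_a$. Every subsequence has a further subsequence along which the functions $\psi$ of Lemma~\ref{lem:opt} converge uniformly and the plans converge narrowly. The limits satisfy the optimality conditions for $\nu_a$, so the limit plan is the minimizer. Since $g_a>0$, this plan determines $\nabla\psi$ almost everywhere on $\Omega$, and hence determines $\Gamma$. Cluster points of pairs over $(t,z)$ are thus pairs over $(t,z)$ for $\nu_a$. Such pairs are unique for almost every $z$, so (1) applies.

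For (3), the measures $\nu_{a_j}^{\otimes n}$ converge narrowly to $\nu_a^{\otimes n}$ and have uniformly bounded densities. Hence integrals of bounded measurable functions converge. This gives $e_n(a_j,c)(z)\to e_n(a,c)(z)$ for every $z$, and we conclude by dominated convergence.
\end{proof}

\begin{theorem}[Impossibility of pointwise approximation]\label{thm:lower}
Let $d\ge3$ and consider the family \eqref{eq:family}.
\begin{enumerate}
\item Suppose a procedure is stable and consistent in measure. Then for all $a$ in a dense $G_\delta$ subset of $\mathcal A$, and almost every $z$ with $q_a(z)\in\partial_eE$, one subsequence of $V_n^a(z)$ converges in probability to $0$ and another converges in probability to $\omega(z)>0$.
\item A stable and pointwise consistent procedure exists if and only if $|\partial_eE|=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $B_a=\{z:q_a(z)\in\partial_eE\}$, and for $m\ge1$ set
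\[
\Lambda_m(a)=\int_{B_a}\Big(\inf_{n\ge m}e_n(a,0)+\inf_{n\ge m}e_n(a,\omega)\Big)\,dz .
\]
We show that $\{\Lambda_m<10\kappa\}$ is open and dense in $\mathcal A$, for the uniform norm, for every $\kappa\in(0,1)$. By Baire's theorem, all the $\Lambda_m$ then vanish on a dense $G_\delta$ set, which is (1).

\smallskip\noindent\textbf{Openness.}
The function $q_a$ depends continuously on $a$ in the uniform norm, and its law has density at most $2$. Approximating $\mathbf 1_{\partial_eE}$ in $L^1$ by continuous functions shows that $a\mapsto\mathbf 1_{B_a}$ is continuous into $L^1(\Omega)$. If the infima are restricted to $m\le n\le m'$, the integral is thus continuous in $a$, by stability. So $\Lambda_m$ is a decreasing limit of continuous functions, and it is upper semicontinuous.

\smallskip\noindent\textbf{Finitely many shifts realize both values.}
Fix $a\in\mathcal A$. Let $\eta>0$ be so small that $\|a'-a\|_\infty\le\eta$ implies $a'\in\mathcal A$ and $|B_{a'}\setminus B_a|<\kappa$. We shall find such an $a'$ with $\Lambda_m(a')<10\kappa$.

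All but countably many points of $\partial_eE$ are limits from the right of other points of $\partial_eE$. Also, $s\mapsto q_{a+s}(z)$ is smooth with positive derivative. So for almost every $z\in B_a$, each of the values $0$ and $\omega(z)$ is taken by $v^{a+s}(z)$ for a set of $s\in(0,\kappa\eta)$ of positive measure. Draw shifts independently and uniformly from this interval and apply Fubini's theorem. This gives numbers $0<s_1<\dots<s_M<\kappa\eta$ such that
\begin{equation}\label{eq:both}
\{v^{a+s_1}(z),\dots,v^{a+s_M}(z)\}=\{0,\omega(z)\}
\end{equation}
for all $z\in B_a$ outside a set of measure less than $\kappa$.

\smallskip\noindent\textbf{One target that imitates all the shifts in turn.}
Put $s_0=0$ and define $r_j>0$ by $1+r_j=(\eta+s_j)/(\eta+s_{j-1})$, so that $\sum_jr_j<\kappa$. Choose a continuous $1$-periodic function $\chi_j$ with mean $1$ and $0\le\chi_j\le1+r_j$, equal to $1+r_j$ outside a set of measure at most $2r_j$ in each period. For integers $N_j\ge1$ to be chosen, define
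\[
a_j(y_1)=a(y_1)-\eta+\eta\prod_{i=1}^j\chi_i(N_iy_1),\qquad0\le j\le M .
\]
Then $a_0=a$ and $\|a_j-a\|_\infty\le\eta$. Outside a set of $y_1$ of measure at most $2\kappa$,
\begin{equation}\label{eq:ladder}
a_j(y_1)=a(y_1)+s_j\qquad\text{for all }j .
\end{equation}
On the other hand, $a_j\to a_{j-1}$ weakly-$*$ as $N_j\to\infty$. Since $g_a$ is affine in $a$, this gives $\nu_{a_j}\rightharpoonup\nu_{a_{j-1}}$.

We choose $N_1,n_1,N_2,n_2,\dots$ in this order, with each $n_i\ge m$, so that after step $j$
\[
\|e_{n_i}(a_j,v^{a_i})\|_{L^1}<\kappa/M\qquad\text{for }1\le i\le j .
\]
By stability, the inequalities with $i<j$ persist when $N_j$ is large enough. Once $a_j$ is fixed, consistency in measure provides $n_j$.

Let $a'=a_M$. The value $v^{a_j}(z)$ depends on $a_j$ only through $a_j(z_1)$. So wherever \eqref{eq:both} and \eqref{eq:ladder} hold, the integrand of $\Lambda_m(a')$ is at most $\sum_je_{n_j}(a',v^{a_j})$. The integral of this sum is less than $\kappa$. The rest of $B_{a'}$ has measure at most $4\kappa$, and there the integrand is at most $2$. Hence $\Lambda_m(a')\le9\kappa$, which proves (1).

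\smallskip\noindent\textbf{Proof of (2).}
If $|\partial_eE|>0$, then $|B_a|>0$ for every $a$. A stable, pointwise consistent procedure would be consistent in measure, and would contradict (1). If $|\partial_eE|=0$, then $\mathbf 1_E$ has a version that is locally constant on $(0,1)\setminus\partial_eE$. So each $\nu_a$ has a density satisfying Assumption~\ref{ass:riemann}. By Theorem~\ref{thm:riemann} and Lemma~\ref{lem:stable}(2), any schedule gives a stable, pointwise consistent procedure.
\end{proof}

Taking $\partial_eE=(0,1)$ gives the following statement. For $t=0$ it concerns the KR map itself.

\begin{corollary}
Let $d\ge3$, $t\in[0,1)$ and $\delta\in(0,\frac14]$, and let $\mu$ be uniform. For every sequence of estimators $\hat v_n$, there is a target density with $|g-1|\le3\delta$ on $\Omega$ such that $\hat v_n(z)$ fails to converge in probability to $v_\KR(t,z)$ on a set of $z$ of positive measure. The same holds for the optimal fields $v_n(t,\cdot)$ along any schedule.
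\end{corollary}

\begin{rem}
Consistency in measure is attainable in \eqref{eq:family}. The mean of $y_2$ given $y_1$ is $\frac12+a(y_1)/6$, so $a$ has a uniformly consistent regression estimator $\hat a$. The continuity argument in the openness step shows that $v^{\hat a}$ is consistent in $L^1$, and hence in $L^2$.
\end{rem}

\begin{rem}
The restriction $d\ge3$ is needed for estimators as well as for schedules. Let $d=2$, let $\mu$ be uniform, and let Assumption~\ref{ass:bounded} hold. Take $\hat T_1$ to be the empirical quantile function of the first coordinates. Take $\hat T_2(x)$ to be the empirical $x_2$-quantile of the second coordinates, among the samples whose first coordinate is within $n^{-1/4}$ of $\hat T_1(x_1)$. Almost surely, the bivariate empirical distribution function has uniform error $o(n^{-1/4})$. So $\hat T(x)\to T_\KR(x)$ almost surely whenever $x$ is interior and $T_{\KR,1}(x_1)$ is a Lebesgue point of $y_1\mapsto g(y_1,\cdot)\in L^1$.
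\end{rem}

\section{Discussion}\label{sec:disc}

Under Assumption~\ref{ass:riemann}, the parameters $\eps$ and $\lambda$ may be sent to their limits in any way. For rough densities in the plane, Corollary~\ref{cor:half} shows that a gradually increased penalty must be at least of order $\eps^{-1/2}$. We have proved the planar criterion only for densities bounded above and below on the square, and we do not know whether it extends to all integrable densities. Our counterexamples also come with no quantitative regularity. It would be interesting to find the admissible schedules for a fixed Sobolev class that does not embed into the continuous functions.

\appendix

\section{Proof of Theorem~\ref{thm:riemann}}\label{app:riemann}

We use the classical theory of the Monge-Amp\`ere equation with constant right-hand side, due to Aleksandrov, Pogorelov, Calabi and Cheng-Yau.

\begin{theorem}[{see \cite[Chapters 2 and 3]{Fig}}]\label{thm:MA}
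Let $S\subset\R^k$ be open and convex with $B_1\subset S\subset B_k$. There is a unique convex $U\in C(\overline S)\cap C^\infty(S)$ with $\det D^2U=1$ in $S$ and $U=0$ on $\partial S$. Its modulus of continuity, and positive upper and lower bounds for $\|U\|_\infty$, depend only on $k$. On $\{U\le-\ell\}$, where $\ell>0$, it satisfies $C^{-1}I\le D^2U\le CI$ and $|D^3U|\le C$ with $C=C(k,\ell)$.
\end{theorem}

By John's lemma, an affine map brings any bounded open convex set into this position. We call this \emph{normalizing} the set.

\smallskip\noindent\textbf{Regular points.}
Call $\bar x$ \emph{regular} if the following two properties hold for all $0\le k<d$, where $\bar y=T_\KR(\bar x)$.
\begin{itemize}
\item[(R1)] The $L^1$-valued maps $x'\mapsto f(x',\cdot)$ and $y'\mapsto g(y',\cdot)$ are continuous at $\bar x'$ and $\bar y'$. Their values there have positive integrals $m_f$ and $m_g$.
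\item[(R2)] Let $\hat\mu,\hat\nu$ be the conditional laws given $\bar x',\bar y'$, and let $\alpha,\beta$ be their first marginals. Then $F_\alpha(\bar x_{k+1})=F_\beta(\bar y_{k+1})$, and neither function takes this value at any other point.
\end{itemize}
Then $\mu$-almost every point is regular. Property (R1) follows from Assumption~\ref{ass:riemann}, Fubini's theorem, dominated convergence and $(T_\KR)_\sharp\mu=\nu$. Property (R2) holds because $F_\alpha(\bar x_{k+1})$ is uniformly distributed given $\bar x'$, while a monotone function has only countably many flat levels.

Fix a regular $\bar x$ and a schedule. Let $(x^n,y^n)$ be pairs over $(t,z)$, where $z=(1-t)\bar x+t\bar y$. They form a bounded sequence. We prove the following statement by induction on $k$.
\begin{itemize}
\item[$(P_k)$] Every bounded sequence $(\tilde x^n,\tilde y^n)\in\Gamma_n$ with $D_n(\tilde x^n,y^n)=o(\eps_n^{k-1})$ satisfies $(\tilde x^n_{1:k},\tilde y^n_{1:k})\to(\bar x_{1:k},\bar y_{1:k})$.
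\end{itemize}
The statement $(P_0)$ is empty, and $(P_d)$ applied to $(x^n,y^n)$ proves the theorem. Note that $(P_k)$ also applies to subsequences, since missing terms can be filled in with $(x^n,y^n)$.

\smallskip\noindent\textbf{Inductive step: reduction to a rescaling.}
Assume $(P_k)$. Below we construct a rescaling that satisfies (i) and (ii) of Proposition~\ref{prop:local}, with $\alpha,\beta$ as in (R2), and also
\begin{itemize}
\item[(iii)] every bounded sequence $\tilde x^n$ with $D_n(\tilde x^n,y^n)=O(\eps_n^k)$ has bounded rescaled coordinates $\tilde s^n$.
\end{itemize}
For $k=0$ these properties are trivial. Given such a rescaling, let $(\tilde x^n,\tilde y^n)$ be as in $(P_{k+1})$. The proposition applies to $(x^n,y^n)$, to $(\tilde x^n,y^n)$ and to $(\tilde x^n,\tilde y^n)$. So the four numbers
\[
F_\alpha(x^n_{k+1}),\quad F_\beta(y^n_{k+1}),\quad F_\alpha(\tilde x^n_{k+1}),\quad F_\beta(\tilde y^n_{k+1})
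\]
differ by $o(1)$. Since $(1-t)(x^n-\bar x)+t(y^n-\bar y)=0$, the value in (R2) lies between the first two. All four numbers therefore converge to that value, and (R2) gives $(P_{k+1})$.

\smallskip\noindent\textbf{Sublevel sets.}
Let $k\ge1$. From now on, constants may depend on $d$ and $t$, but not on $n$ or on the parameter $H$ below. We often omit the index $n$. Put $\xi=x'-(x^n)'$, and define $\eta\in\R^k$ by requiring $\xi\cdot\eta=\eps^{-k}\langle\xi,y'-(y^n)'\rangle_\eps$ for all $\xi$. Write
\[
p=(\xi,\hat x),\qquad q=(\eta,\hat y),\qquad[p,q]=\xi\cdot\eta+\langle\hat x,\hat y\rangle_\eps,
\]
and set
\[
\Phi(p)=\eps^{-k}\big(u_n(x)-u_n(x^n)-\langle\xi,(y^n)'\rangle_\eps\big),\qquad\phi(\xi)=\Phi(\xi,\hat x^n).
\]
Then $(x,y)\in\Gamma_n$ if and only if $p$ minimizes $\Phi-[\cdot,q]$ on $\R^d$. The function $\phi$ is convex and $\phi\ge\phi(0)=0$. For $\hat x$ in a bounded set, both $\Phi(p)$ and $\eps^{-k}D_n(x,y^n)$ equal $\phi(\xi)+O(1)$.

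Fix a large $H$ and let $S=\{\phi<H\}$. Let $S^*$ be the set of all $\eta$ that occur in pairs of $\Gamma_n$ with $p\in S\times\hat\Omega$. By $(P_k)$ and convexity, the diameter of $S$ tends to zero. Again by $(P_k)$, we have $x'\to\bar x'$ and $y'\to\bar y'$ uniformly for $\xi\in S$ and $\eta\in S^*$.

Define $\kappa=\kappa_n>0$ by $m_g\,dy'=m_f\kappa^{-1}d\eta$, and put
\[
\mathsf m=d\xi\otimes\hat\mu,\qquad\mathsf m'=\kappa^{-1}d\eta\otimes\hat\nu .
\]
Disintegrate $\mu/m_f$ with respect to $d\xi$, and $\nu_n/m_f$ with respect to $\kappa^{-1}d\eta$. By (R1),
\begin{equation}\label{eq:fibres}
\text{the fibers over $S$ and $S^*$ tend to $\hat\mu$ and $\hat\nu$, uniformly in total variation.}
\end{equation}

\smallskip\noindent\textbf{Comparison with a constant-density solution.}
Let $U$ be the convex solution of $\det D^2U=\kappa$ in $S$ with $U=0$ on $\partial S$. We claim that, for each large $H$ and all sufficiently large $n$,
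\begin{equation}\label{eq:compare}
|\phi-H-U|\le C\quad\text{on }S .
\end{equation}
Let $\hat T$ be the optimal map from $\hat\mu$ to $\hat\nu$ for the weighted cost on $\R^{d-k}$. Let $w$ be its convex potential with respect to $\langle\cdot,\cdot\rangle_\eps$, chosen with $|w|\le C$ on $\hat\Omega$. Fix $C_1$ such that $|\Phi-w-\phi|\le C_1$ on $\R^k\times\hat\Omega$. With $\vartheta_\pm=1\pm1/H$, define
\[
W_\pm(p)=\vartheta_\pm U(\xi)+w(\hat x),\qquad\mathcal T_\pm(p)=\big(\vartheta_\pm\nabla U(\xi),\hat T(\hat x)\big).
\]
Thus $p$ minimizes $W_\pm-[\cdot,\mathcal T_\pm(p)]$ on $\overline S\times\hat\Omega$. The map $\mathcal T_\pm$ pushes $\vartheta_\pm^k\mathsf m$, restricted to $S\times\hat\Omega$, onto $\mathsf m'$, restricted to $\vartheta_\pm\nabla U(S)\times\hat\Omega$. Consider the subsets
\[
V_+=\{\Phi-W_+<H-C_1\},\qquad V_-=\{\Phi-W_->H+C_1\}
\]
of $\overline S\times\hat\Omega$. Neither meets $\partial S\times\hat\Omega$.

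Let $Z_+=\mathcal T_+(V_+)$, and take $q=\mathcal T_+(p)$ with $p\in V_+$. Any minimizer $p^*$ of $\Phi-[\cdot,q]$ on $\overline S\times\hat\Omega$ satisfies $(\Phi-W_+)(p^*)\le(\Phi-W_+)(p)$, so it lies in $V_+$. By convexity, these are also all the minimizers on $\R^k\times\hat\Omega$. Hence all the mass that $\gamma_n$ sends to $Z_+$ comes from $V_+$, and $\nu_n(Z_+)\le\mu(V_+)$. Moreover $\eta$ is a partial subgradient of $\Phi$ at $p^*$. It extends to a full subgradient, so $\eta\in S^*$. Thus $Z_+$ lies over $S^*\cap\vartheta_+\nabla U(S)$, a set of $\kappa^{-1}d\eta$-measure at most $2^k|S|$. By \eqref{eq:fibres},
\[
\vartheta_+^k\,\mathsf m(V_+)\le\mathsf m'(Z_+)\le\mathsf m(V_+)+o(|S|).
\]

Next, let $Z_-$ be the set of points $q$ that $\Gamma_n$ pairs with some $p\in V_-$, so that $\mu(V_-)\le\nu_n(Z_-)$. For such $p$ and $q$, any minimizer $p^*$ of $W_--[\cdot,q]$ on $\overline S\times\hat\Omega$ satisfies $(\Phi-W_-)(p^*)\ge(\Phi-W_-)(p)$, so it lies in $V_-$. Thus $Z_-$ lies over $S^*\cap\vartheta_-\nabla U(S)$, and $\mathcal T_-^{-1}(Z_-)\subset V_-$. By \eqref{eq:fibres},
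\[
\mathsf m(V_-)\le\mathsf m'(Z_-)+o(|S|)\le\vartheta_-^k\,\mathsf m(V_-)+o(|S|).
\]

As $H$ is fixed, we conclude that $\mathsf m(V_\pm)=o(|S|)$. So outside a set $\mathcal N\subset S$ of measure $o(|S|)$,
\[
\vartheta_+U-2C_1\le\phi-H\le\vartheta_-U+2C_1 .
\]
Let $\xi^*$ be the minimum point of $U$. By convexity, $\phi\le H/2$ on $S/2$, and $U\le-\|U\|_\infty/2$ on $(S+\xi^*)/2$. Both sets contain points outside $\mathcal N$, so $H/4\le\|U\|_\infty\le4H$. This proves \eqref{eq:compare} outside $\mathcal N$.

To remove $\mathcal N$, normalize $S$. Then $U/H$ is the solution in Theorem~\ref{thm:MA} multiplied by a factor bounded above and below. Choose $r=r(H)\in(0,1/H)$ so small that $U$ oscillates by at most $1$ on each set $\xi+r(S-\xi)$ with $\xi\in S$. Each such set contains a point outside $\mathcal N$, and there $\phi\le\phi(\xi)+1$. This gives the lower bound for $\phi(\xi)$. The upper bound is trivial where $U\ge-1$. The set $\{U<-1\}$ stays at a distance $c(H)>0$ from $\partial S$, so near it $\phi$ is Lipschitz with a constant depending only on $H$ and $k$. Since $|\mathcal N|\to0$, the upper bound extends to this set too.

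\smallskip\noindent\textbf{Construction of the rescaling.}
Choose a matrix $L$ with $L^\top D^2U(\xi^*)L=I$, and put $\xi=\xi^*+Ls$ and $\sigma=L^\top\eta$. These substitutions have the form required of a rescaling. By \eqref{eq:compare}, $U(\xi^*)=-H+O(1)$. In normalized coordinates, Theorem~\ref{thm:MA} gives $|L|\le CH^{-1/2}$, and $|D^3U|\le CH$ on a ball of fixed radius around $\xi^*$. By Taylor's formula, the ball $\{|s|\le H^{1/6}\}$ lies in $S$ and
\begin{equation}\label{eq:quadratic}
\big|\phi-\tfrac12|s|^2\big|\le C\qquad\text{for }|s|\le H^{1/6}.
\end{equation}
Now let $H=H_n\to\infty$ so slowly that \eqref{eq:fibres} and \eqref{eq:quadratic} remain true.

For $\hat x\in\hat\Omega$, the convex function $s\mapsto\Phi$ also satisfies \eqref{eq:quadratic}, and in a pair of $\Gamma_n$ the vector $\sigma$ is one of its subgradients at $s$. If $s$ is bounded, the subgradient inequality with unit increments gives $|s-\sigma|\le C$. If $\sigma$ is bounded, then $s\mapsto\Phi-\sigma\cdot s$ attains its minimum, and does so only within distance $C$ of $\sigma$. This proves (ii). It also shows that any bounded set of $\sigma$ eventually corresponds to a subset of $S^*$.

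Since $\kappa(\det L)^2=1$, we have $\mathsf m=|\det L|\,ds\otimes\hat\mu$ and $\mathsf m'=|\det L|\,d\sigma\otimes\hat\nu$. So (i) follows from \eqref{eq:fibres}. Finally, (iii) follows from \eqref{eq:quadratic} and convexity. \qed

\section{Supporting results for Sections \ref{sec:background} and \ref{sec:diag}}\label{app:support}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
For $\tau=0$ this is Kantorovich duality and Brenier's theorem \cite{Bre}. For $\tau>0$ we follow Gangbo's argument \cite{Gan}. With $\psi^c(x)=\min_{y\in\Omega}\{c_\eps(x,y)-\psi(y)\}$, maximize
\[
\int\psi^c\,d\mu-\lambda\log\int e^{-\tau\psi}\,d\nu
\]
over $\psi\in C(\Omega)$. Adding a constant to $\psi$ does not change the value, and replacing $\psi$ by $\psi^{cc}$ does not decrease it. The function $\psi^{cc}$ is $2$-Lipschitz in each variable, and the corresponding $u^*$ is convex. So there is a maximizer of this form with $\int e^{-\tau\psi}d\nu=1$. It vanishes somewhere, and hence $|\psi|\le2d$.

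For almost every $x$, the minimum defining $\psi^c(x)$ is attained at a single point $T(x)$. The first variation in $\psi$ therefore gives $T_\sharp\mu=e^{-\tau\psi}\nu$. So $(\mathrm{id},T)_\sharp\mu$ satisfies (1) and (2).

Whenever (1) and (2) hold, we have $K_\eps(\mu,\nu')\ge\int\psi^cd\mu+\int\psi\,d\nu'$, with equality for $\nu'=e^{-\tau\psi}\nu$. Also $\dkl(\nu'\|\nu)+\tau\int\psi\,d\nu'=\dkl(\nu'\|e^{-\tau\psi}\nu)$. These two facts give \eqref{eq:strong}, which identifies the terminal measure of any minimizer. Brenier's theorem then identifies the plan.
\end{proof}

\begin{theorem}[A Liouville theorem on slabs]\label{thm:liouville}
Let $k\ge0$, and let $\alpha,\beta$ be atomless probability measures on $[0,1]$. Let $u\colon\R^k\times\R\to\R$ be convex, with $u(s,r)-|s|^2/2$ Lipschitz on $\R^k\times[0,1]$. Suppose that a measure $\gamma$ with marginals $ds\otimes\alpha$ and $d\sigma\otimes\beta$ is supported in the graph of $\partial u$. Then $F_\alpha(r)=F_\beta(\zeta)$ whenever $(\sigma,\zeta)\in\partial u(s,r)$.
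\end{theorem}

\begin{proof}
Let $A=\supp\alpha$ and $B=\supp\beta$, and let $\pi$ be the monotone coupling of $\alpha$ and $\beta$. It suffices to prove that
\begin{equation}\label{eq:goal}
(s,\tilde\zeta)\in\partial u(s,\tilde r)\qquad\text{for all }s\in\R^k,\ (\tilde r,\tilde\zeta)\in\supp\pi,
\end{equation}
possibly after subtracting a linear function of $s$ from $u$. Indeed, monotonicity then gives $(r-\tilde r)(\zeta-\tilde\zeta)\ge0$ on $\supp\pi$. So $\tilde r<r$ implies $\tilde\zeta\le\zeta$, whence $F_\alpha(r)\le F_\beta(\zeta)$. The reverse inequality is symmetric. For $k=0$ we have $\gamma=\pi$ and \eqref{eq:goal} holds, so let $k\ge1$.

On $\supp\gamma$ we have $|s-\sigma|\le C$. Hence the projections of $\supp\gamma$ are closed, and equal $\R^k\times A$ and $\R^k\times B$. At each point of $\R^k\times B$, the Legendre transform $u^*$ thus has a subgradient $(s,r)$ with $|s-\sigma|\le C$ and $r\in A$. It follows that $a=u-|s|^2/2$ and $b=u^*-|\sigma|^2/2$ are Lipschitz on $\R^k\times A$ and $\R^k\times B$. They satisfy
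\begin{equation}\label{eq:ab}
a(s,r)+b(\sigma,\zeta)+\tfrac12|s-\sigma|^2\ge r\zeta,\qquad\text{with equality on }\supp\gamma .
\end{equation}
In particular $a(s,r)+b(s,\zeta)$ is bounded.

Put $\mathcal C=\int r\zeta\,d\pi$. Call $(w,w')\in C(A)\times C(B)$ an \emph{optimal pair} if $w(r)+w'(\zeta)\ge r\zeta$ and $\int w\,d\alpha+\int w'd\beta=\mathcal C$. Such pairs exist by duality, and they satisfy equality on $\supp\pi$. For each of them, set
\[
a_w(s)=\max_{A}\big(a(s,\cdot)-w\big),\qquad b_{w'}(s)=\max_B\big(b(s,\cdot)-w'\big).
\]

\smallskip\noindent\textbf{Step 1: $a_w$ and $b_{w'}$ are subharmonic.}
By symmetry we treat $a_w$. If it is not subharmonic, a quadratic polynomial $\Theta_0$ with $\Delta\Theta_0<k$ touches the convex function $a_w+|s|^2/2$ locally from above at some $s_0$. Necessarily $D^2\Theta_0\ge0$. For small $c>0$ and large $M$, the uniformly convex function $\Theta=\Theta_0+c|s-s_0|^2+M|s-s_0|^4$ satisfies $\Delta\Theta(s_0)<k$ and
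\[
a_w+\tfrac12|s|^2\le\Theta-c|s-s_0|^2\quad\text{on }\R^k,\qquad\text{with equality at }s_0 .
\]
By the inequality of arithmetic and geometric means, $\det D^2\Theta<1$ near $s_0$.

Let $W=\Theta+w$ and $W'=\Theta^*+w'$. Let $\gamma'$ be the image of $\det D^2\Theta\,ds\otimes\pi$ under $(s,r,\zeta)\mapsto(s,r;\nabla\Theta(s),\zeta)$. Its second marginal is $d\sigma\otimes\beta$. The Fenchel inequalities give $u-W\le W'-u^*$ on $\supp\gamma$, and the reverse inequality on $\supp\gamma'$. For $\ell>0$, the set $V=\{u-W>-\ell\}\subset\R^k\times A$ therefore satisfies
\[
(ds\otimes\alpha)(V)\le(d\sigma\otimes\beta)(\{W'-u^*>-\ell\})\le\int_V\det D^2\Theta\,ds\,d\alpha .
\]
But $V$ is nonempty, relatively open, and contained in $\{c|s-s_0|^2<\ell\}$. For small $\ell$ this is a contradiction.

\smallskip\noindent\textbf{Step 2: reduction to bounded $a$ and $b$.}
Let $\mathsf A_R$ denote averaging over balls of radius $R$. By Step 1, $\mathsf A_Ra_w\ge a_w$ and $\mathsf A_Rb_{w'}\ge b_{w'}$. Since $a_w+b_{w'}$ is bounded, we get $a_w\le\mathsf A_Ra_w\le a_w+C$. The gradient of $\mathsf A_Ra_w$ is bounded and $O(1/R)$-Lipschitz. Letting $R\to\infty$ along a subsequence gives an affine function within distance $C$ of $a_w$. Subtract its linear part from $u$, and translate $\gamma$ in $\sigma$ accordingly. The hypotheses are preserved, and $a$ and $b$ are now bounded.

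\smallskip\noindent\textbf{Step 3: three functions with mean zero.}
Say that a nonnegative function has \emph{mean zero} if its average over $\{|s|<R\}$ tends to $0$ as $R\to\infty$. The function $\sup a_w-a_w$ is nonnegative and superharmonic. So its average over $\{|s|<R\}$ is at most $2^k$ times its value at any point of that ball. Hence it has mean zero, and so does $\sup b_{w'}-b_{w'}$.

By \eqref{eq:ab} with $\sigma=s$, the function
\[
e(s)=\int a(s,\cdot)\,d\alpha+\int b(s,\cdot)\,d\beta-\mathcal C
\]
is nonnegative. It also has mean zero. To see this, integrate the equality in \eqref{eq:ab} against $\gamma$ over $\{|s|<R\}$, drop the term $\frac12|s-\sigma|^2$, and divide by the volume of the ball. The sets $\{|s|<R\}$ and $\{|\sigma|<R\}$ differ by $\gamma$-measure $O(R^{k-1})$. So the left side is the average of $e+\mathcal C$, up to $o(1)$. For the same reason, the normalized $(r,\zeta)$-marginals accumulate only at couplings of $\alpha$ and $\beta$. So the right side is at most $\mathcal C+o(1)$.

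\smallskip\noindent\textbf{Step 4: conclusion.}
Apply Step 3 to a countable dense set of optimal pairs. This gives points $s_j$ such that
\[
e(s_j)\to0,\qquad a_w(s_j)\to\sup a_w,\qquad b_{w'}(s_j)\to\sup b_{w'}
\]
for each pair in that set, and hence for every optimal pair. Along a subsequence, $(a(s_j,\cdot),b(s_j,\cdot))$ converges uniformly to a pair $(w,w')$, which is optimal because $e(s_j)\to0$. For this pair, $\sup a_w=\sup b_{w'}=0$. Thus $a(s,\cdot)\le w$ and $b(s,\cdot)\le w'$ for all $s$, and $e\ge0$ forces equality in both. Therefore $u(s,\tilde r)+u^*(s,\tilde\zeta)=|s|^2+\tilde r\tilde\zeta$ for $(\tilde r,\tilde\zeta)\in\supp\pi$, which is \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
It suffices to prove the conclusion along a subsequence of any given subsequence. Consider the convex functions
\[
\Phi_n(s,\hat x)=\eps_n^{-k}\big(u_n(x_n^\circ+L_ns,\hat x)-u_n(x_n^\circ,0)-\langle L_ns,y_n^\circ\rangle_{\eps_n}\big).
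\]
For all $(x,y)\in\R^d\times\Omega$ and all increments $(b,\hat b)\in\R^k\times\R^{d-k}$, the definition of $D_n$ gives
\begin{equation}\label{eq:subgrad}
\Phi_n(s+b,\hat x+\hat b)\ge\Phi_n(s,\hat x)+b\cdot\sigma+\langle\hat b,\hat y\rangle_{\eps_n}-\eps_n^{-k}D_n(x,y).
\end{equation}
The function $\Phi_n$ vanishes at the origin and is $\eps_n^{i-k-1}$-Lipschitz in $x_i$ for $i>k$. By (ii), for $\hat x\in\hat\Omega$ the function $\Phi_n-|s|^2/2$ is $C$-Lipschitz in $s$ on any fixed ball, once $n$ is large. So a subsequence converges locally uniformly to a convex function $u(s,x_{k+1})$, with $u-|s|^2/2$ Lipschitz on $\R^k\times[0,1]$.

Push $c_n\gamma_n$ forward to the variables $(s,x_{k+1};\sigma,y_{k+1})$. By (i) and $d\nu_n/d\nu\to1$, the marginals converge vaguely to $ds\otimes\alpha$ and $d\sigma\otimes\beta$. A further subsequence of these measures converges vaguely to some $\gamma$. By (ii), no mass escapes from a set on which $s$ or $\sigma$ is bounded, so $\gamma$ has the limiting marginals. By \eqref{eq:subgrad}, it is supported in the graph of $\partial u$.

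Finally, let $(x^n,y^n)$ be as in the statement. By \eqref{eq:subgrad}, the sequence $\sigma^n$ is bounded, and every cluster point of $(s^n,x^n_{k+1};\sigma^n,y^n_{k+1})$ lies in the graph of $\partial u$. Theorem~\ref{thm:liouville} gives the conclusion.
\end{proof}

\end{document}
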